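\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb,fullpage}

\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem*{rem*}{Remark}
\theoremstyle{plain}
\newtheorem{thm}[defn]{Theorem}
\newtheorem{lem}[defn]{Lemma}
\newtheorem{observation}[defn]{Observation}

\newcommand{\dtv}{\mathrm{d}_\mathrm{TV}}
\newcommand{\eps}{\varepsilon}
\newcommand{\scan}{\mathcal{M}_{\rightarrow}}
\newcommand{\escan}{\mathcal{M}_{\mathrm{edge}}}
\newcommand{\Pscan}{P_{\rightarrow}}
\newcommand{\Pk}{P^{[k]}}
\newcommand{\Mix}{\mathrm{Mix}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{A Short Proof of the Dobrushin Bound\\ for Systematic Scan with Block Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pedersen showed that a systematic scan with block updates mixes rapidly when the maximum influence $\alpha$ on a site is less than one. We give a short proof that uses one telescoping identity and linearity. It needs no test functions, no matrix norms and no composition of couplings along paths. For equal site weights we recover Pedersen's bound. For general weights we prove the bound with the number of sites replaced by the ratio of the total weight to the least weight, and we show that the original statement is false without a correction of this kind. As an application we prove, without case analysis, that heat-bath scan on edges mixes in $O(\log n)$ scans for proper $q$-colourings of a graph of maximum degree $\Delta$ when $q\geq2\Delta$.
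\end{abstract}

\section{Introduction}

A finite \emph{spin system} is a probability distribution $\pi$ on the ways of assigning one of $q$ spins to each of $n$ sites. The uniform distribution on the proper $q$-colourings of a graph is a standard example. One usually samples from $\pi$ by running a Markov chain that changes a few spins at a time. A \emph{systematic scan} does this in a fixed order, and it is a \emph{block dynamics} if each step may change a whole set of sites. The question is how many scans are needed to come close to $\pi$.

A classical answer, going back to Dobrushin~\cite{D}, is that few scans suffice if the total \emph{influence} on each site is small. Dyer, Goldberg and Jerrum~\cite{DGJ1} give a proof for single site updates, and Pedersen~\cite{P} extended the result to arbitrary block updates. Two methods of proof are in use. The first follows the oscillations of a test function, as in F\"ollmer~\cite{F}. It is Pedersen's method, and Singh, Lindsten and Moulines~\cite{SLM} use a matrix form of it for heat-bath block updates. The second follows the disagreement probabilities of two coupled copies of the chain; see~\cite{H,DGJ2,MM} for single site scans and Weitz~\cite{W} for random block updates.

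In this paper we work directly with the difference between the law of the chain and $\pi$. We write it as a combination of differences of neighbouring configurations and apply each update term by term. Such decompositions are not new. They define the quantum Wasserstein distance of De Palma, Marvian, Trevisan and Lloyd~\cite{DMTL}, and Bakshi, Liu, Moitra and Tang~\cite{BLMT} follow their site-by-site \emph{costs} to prove mixing of quantum Markov chains. We borrow that device and show that it reduces Pedersen's main theorem to a few lines.

We now fix the notation, which is that of~\cite{P}, and state the results. The sites are $V=\{1,\dots,n\}$, the spins are $C=\{1,\dots,q\}$, and $\pi$ is a distribution on the set $\Omega^+=C^V$ of configurations. Each site $i$ has a weight $w_i>0$. We write $S_i$ for the set of pairs of configurations that agree at every site other than $i$. The \emph{blocks} $\Theta_1,\dots,\Theta_m$ are subsets of $V$ whose union is $V$. Block $\Theta_k$ is updated by a transition matrix $\Pk$ on $\Omega^+$, of which we assume only that
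\begin{enumerate}
\item $\Pk$ never changes a spin outside $\Theta_k$, and
\item $\pi\Pk=\pi$.
\end{enumerate}

\begin{defn}
The systematic scan $\scan$ is the Markov chain on $\Omega^+$ in which one step, called a \emph{scan}, is an application of $\Pscan=P^{[1]}\cdots P^{[m]}$.
\end{defn}

Distributions are row vectors, $e_x$ is the point mass at $x$, and logarithms are natural. With $\dtv(\mu,\nu)=\frac12\|\mu-\nu\|_1$, the mixing time for $0<\eps<1$ is
\[
\Mix(\scan,\eps)=\max_{x\in\Omega^+}\min\{t\geq1:\dtv(e_x\Pscan^t,\pi)\leq\eps\}.
\]
For each $k$, each $i$ and each $(x,y)\in S_i$, fix a coupling $\Psi_k(x,y)$ of $e_x\Pk$ and $e_y\Pk$. The influence of $i$ on $j$ under $\Theta_k$, and the maximum weighted influence on a site, are
\[
\rho^k_{i,j}=\max_{(x,y)\in S_i}\ \Pr_{(x',y')\sim\Psi_k(x,y)}(x'_j\neq y'_j)
\qquad\text{and}\qquad
\alpha=\max_k\max_{j\in\Theta_k}\sum_{i\in V}\frac{w_i}{w_j}\rho^k_{i,j}.
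\]
Finally put $W=\sum_iw_i/\min_iw_i$, so that $W=n$ when the weights are equal. The following is the main theorem of~\cite{P}, with two necessary corrections. We prove it in Section~\ref{sec:mixing}.

\begin{thm}\label{thm:main}
If $\alpha<1$ then $\dtv(e_x\Pscan^t,\pi)\leq W\alpha^t$ for all $x\in\Omega^+$ and $t\geq1$. Consequently
\[
\Mix(\scan,\eps)\leq\frac{\log(W\eps^{-1})}{1-\alpha},
\]
where the right-hand side is to be rounded up if $\log(W\eps^{-1})<2$.
\end{thm}

Theorem~2 of~\cite{P} is printed with $n$ in place of $W$ for all weights, and without rounding. In that form it is false, as we show in Section~\ref{sec:comparison}. For equal weights our bound is exactly the printed one whenever $n\geq8$, and also whenever $n\geq2$ and $\eps\leq1/4$.

Our application is to proper colourings. Let $G$ be a graph on $V$, let $\pi$ be uniform on its proper $q$-colourings, and let the blocks be edges of $G$ that cover $V$. The \emph{edge scan} $\escan$ updates a block by recolouring its two sites uniformly at random, subject to leaving no monochromatic edge at either site. The next result is Theorem~3 of~\cite{P}, where it is proved with a coupling that has five cases. The proof in Section~\ref{sec:edge} needs only the first of them.

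\begin{thm}\label{thm:edge}
If $G$ has maximum degree $\Delta$ and $q\geq2\Delta$ then
\[
\Mix(\escan,\eps)\leq\Delta^2\log(n\eps^{-1}),
\]
where the right-hand side is to be rounded up if $\log(n\eps^{-1})<2$.
\end{thm}

We finish, in Section~\ref{sec:comparison}, by comparing our proof and our statement with the earlier ones.

\section{Bounding the Mixing Time by Linearity}\label{sec:mixing}

Here we prove Theorem~\ref{thm:main}. One definition is needed.

\begin{defn}
A \emph{$j$-dipole} is a vector $e_x-e_y$ with $(x,y)\in S_j$. Given $u\in\mathbb{R}_{\geq0}^V$, a vector $\sigma$ \emph{costs at most $u$} if $\sigma=\sum_{j\in V}\sigma_j$, where each $\sigma_j$ is a non-negative combination of $j$-dipoles whose coefficients sum to at most $u_j$.
\end{defn}

We often describe $u$ by giving its value at each site. It is immediate that \emph{costs add}: a non-negative combination of vectors costs at most the same combination of their costs. Our aim is to show that a scan lowers the cost.

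\begin{lem}\label{lem:scan}
Let $\alpha<1$ and $c\geq0$. If $\sigma$ costs at most $cw$ then $\sigma\Pscan$ costs at most $\alpha cw$.
\end{lem}

We first observe that any coupling gives a bound on cost.

\begin{lem}\label{lem:split}
If $(X,Y)$ is a coupling of distributions $\mu$ and $\nu$ on $\Omega^+$ then $\mu-\nu$ costs at most $(\Pr(X_j\neq Y_j))_{j\in V}$.
\end{lem}

\begin{proof}
Let $Z^j=(X_1,\dots,X_j,Y_{j+1},\dots,Y_n)$. Then
\[
e_X-e_Y=\sum_{j:\,X_j\neq Y_j}(e_{Z^j}-e_{Z^{j-1}}),
\]
and the term with index $j$ is a $j$-dipole. Take expectations.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:scan}]
Apply Lemma~\ref{lem:split} to $\Psi_k(x,y)$, where $(x,y)\in S_i$. Spins outside $\Theta_k$ do not change, so
\begin{equation}\label{eq:dipole}
(e_x-e_y)\Pk\text{ costs at most }\rho^k_{i,j}\text{ at }j\in\Theta_k\text{ and }\one_{j=i}\text{ at }j\notin\Theta_k.
\end{equation}
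Costs add, so multiplying a vector by $\Pk$ turns a cost bound $u$ into the bound obtained by setting
\begin{equation}\label{eq:rule}
u_j\leftarrow\sum_iu_i\rho^k_{i,j}\qquad\text{simultaneously for all }j\in\Theta_k
\end{equation}
and keeping the other entries. Start from $u=cw$ and do this for $k=1,\dots,m$. While $u\leq cw$, each new entry $u_j$ is at most $\alpha cw_j$, by the definition of $\alpha$. In particular $u\leq cw$ holds throughout. The blocks cover $V$, so every entry is replaced at least once, and at the end $u\leq\alpha cw$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Scale the weights so that $\min_iw_i=1$. By Lemma~\ref{lem:split}, $e_x-\pi$ costs at most $w$. By Lemma~\ref{lem:scan}, $e_x\Pscan^t-\pi=(e_x-\pi)\Pscan^t$ costs at most $\alpha^tw$. A dipole has $\ell_1$ norm at most $2$, so
\[
\dtv(e_x\Pscan^t,\pi)\leq\sum_j\alpha^tw_j=W\alpha^t.
\]

The rest is arithmetic. Put $\delta=1-\alpha$ and $L=\log(W\eps^{-1})$. Since $\alpha\leq\exp(-\delta)$, we have $W\alpha^t\leq\eps$ for $t=\lceil L/\delta\rceil$. If $L\geq2$ then $t=\lfloor L/\delta\rfloor\geq2$ is already enough. This is clear when $\alpha=0$, and otherwise $t\log(1/\alpha)\geq L$ because
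\[
t\geq\frac L\delta-1\geq L\,\frac{2-\delta}{2\delta}
\qquad\text{and}\qquad
\log\frac1\alpha=\sum_{r\geq1}\frac{\delta^r}r\geq\sum_{r\geq1}\frac{\delta^r}{2^{r-1}}=\frac{2\delta}{2-\delta}.\qedhere
\]
\end{proof}

\begin{rem*}
The couplings $\Psi_k$ were used only to obtain~\eqref{eq:dipole}. Theorem~\ref{thm:main} therefore holds with $\alpha$ computed from any non-negative numbers $\rho^k_{i,j}$ that satisfy~\eqref{eq:dipole}. The proof also places no limit on the size of the blocks, and it allows their order to vary from scan to scan.
\end{rem*}

\section{Application: Edge Scan without Case Analysis}\label{sec:edge}

We now prove Theorem~\ref{thm:edge} by checking~\eqref{eq:dipole} directly. All weights are $1$, and we write $s=q-\Delta\geq\Delta\geq1$. On proper colourings the update resamples the block from $\pi$ conditioned on the other sites, so it preserves $\pi$.

Four of the five cases in~\cite{P} concern a disagreeing site that is adjacent to both ends of the edge. We avoid them by changing the colour of that site first as seen from one end and then as seen from the other, and adding the costs. The idea of changing one boundary edge at a time is from Goldberg, Martin and Paterson~\cite{GMP}.

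\subsection{Changing the Colours Available at One End}

For $A,B\subseteq C$ let $\mu_{A,B}$ be the uniform distribution on $\{(a,b)\in A\times B:a\neq b\}$. Call two sets \emph{close} if each has at most one element that the other lacks. The coupling in the next lemma is that of the first case in~\cite{P}.

\begin{lem}\label{lem:edge}
Let $A,A',B\subseteq C$ each have at least $s+1$ elements, and let $A$ and $A'$ be close. Then $\mu_{A,B}$ and $\mu_{A',B}$ have a coupling in which the first coordinates differ with probability at most $1/s$ and the second coordinates differ with probability at most $1/s^2$.
\end{lem}

\begin{proof}
We use the following fact twice. Let $\nu$ and $\nu'$ be the distributions obtained by normalising one positive function $g$ on close sets $T$ and $T'$, and suppose that neither gives any point probability more than $1/s$. Then they can be coupled to differ with probability at most $1/s$. Indeed, by symmetry assume $\sum_Tg\geq\sum_{T'}g$. Then $\nu\leq\nu'$ on $T'$, so $\dtv(\nu,\nu')=\nu(T\setminus T')\leq1/s$, and a maximal coupling will do.

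The first marginals of $\mu_{A,B}$ and $\mu_{A',B}$ are proportional to $g(a)=|B\setminus\{a\}|$ on $A$ and on $A'$. Neither gives a colour probability more than $1/s$, because given the second coordinate the first is uniform on at least $s$ colours. Couple them by the fact, obtaining colours $a$ and $a'$. The second coordinates must now be uniform on $B\setminus\{a\}$ and $B\setminus\{a'\}$, which are close sets of size at least $s$. Make them equal if $a=a'$, and otherwise couple them by the fact with $g=1$.
\end{proof}

\subsection{Proof of Mixing}

\begin{proof}[Proof of Theorem~\ref{thm:edge}]
Let $\Theta_k=\{j,j'\}$ and $(x,y)\in S_i$. If $i\in\Theta_k$ then $(e_x-e_y)\Pk=0$, and we take $\rho^k_{i,j}=\rho^k_{i,j'}=0$.

Suppose that $i\notin\Theta_k$. Let $A$ be the set of colours that $x$ does not use on the neighbours of $j$ outside $\Theta_k$, and let $B$ be the corresponding set for $j'$. Define $A'$ and $B'$ in the same way from $y$. All four sets have at least $q-(\Delta-1)=s+1$ elements. Writing $\sim$ for adjacency, $A$ and $A'$ are close and are equal unless $i\sim j$. Likewise $B$ and $B'$ are close and are equal unless $i\sim j'$.

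Let $[x;A,B]$ denote the law of a configuration that agrees with $x$ outside $\Theta_k$ and has its colours at $(j,j')$ drawn from $\mu_{A,B}$. Then
\begin{align*}
(e_x-e_y)\Pk={}&\bigl([x;A,B]-[y;A,B]\bigr)+\bigl([y;A,B]-[y;A',B]\bigr)\\
&+\bigl([y;A',B]-[y;A',B']\bigr).
\end{align*}
By Lemma~\ref{lem:split}, the first term costs at most $1$ at $i$ and nothing elsewhere. The second term vanishes unless $i\sim j$. By Lemmas~\ref{lem:split} and~\ref{lem:edge} it costs at most $1/s$ at $j$, at most $1/s^2$ at $j'$, and nothing elsewhere. The same holds for the third term with $j$ and $j'$ exchanged. Hence~\eqref{eq:dipole} holds with
\[
\rho^k_{i,j}=\frac{\one_{i\sim j}}s+\frac{\one_{i\sim j'}}{s^2}
\qquad\text{and}\qquad
\rho^k_{i,j'}=\frac{\one_{i\sim j'}}s+\frac{\one_{i\sim j}}{s^2}.
\]
Each of $j$ and $j'$ has at most $\Delta-1$ neighbours outside $\Theta_k$, so
\[
\alpha\leq(\Delta-1)\Bigl(\frac1s+\frac1{s^2}\Bigr)\leq\frac{(\Delta-1)(\Delta+1)}{\Delta^2}=1-\frac1{\Delta^2}.
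\]
The result follows from Theorem~\ref{thm:main} and the remark after its proof.
\end{proof}

\section{A Comparison of Proofs and Statements}\label{sec:comparison}

We first say what the proof in Section~\ref{sec:mixing} shares with earlier proofs and what it removes. The recursion~\eqref{eq:rule}, or its transpose, underlies both of the established methods. Our treatment of it is the usual argument for convergence of Gauss--Seidel iteration in a weighted maximum norm~\cite{BT}. The passage from a coupling to a cost vector in Lemma~\ref{lem:split} is noted in~\cite{BLMT}. The saving lies in how the recursion is tied to the Markov chain.

The oscillation method~\cite{P,SLM} is dual to ours. It introduces a test function and its oscillation at each site, and bounds the effect of one update on these. It then proves an inequality for products of updates, and finally converts the result into a statement about distributions. In~\cite{P} these steps are Lemma~6, Lemma~7 and an appeal to Section~3.3 of~\cite{DGJ1}. We never leave the vector $e_x\Pscan^t-\pi$, so the last step is the triangle inequality, and the induction over sums of oscillations becomes a bound on one entry at a time.

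The coupling method needs a coupled update from every pair of configurations, while the hypothesis controls only pairs in some $S_i$. For a single site a maximal coupling fills this gap. For blocks one composes the couplings $\Psi_k$ along a path by successive conditioning, as in~\cite{BD,W}, and then builds a joint process from the composed couplings. Dipoles need only be added, with no compatibility between the terms. This is also why triangles needed no separate treatment in Section~\ref{sec:edge}.

We turn to the two corrections in Theorem~\ref{thm:main}. Some rounding is needed for a trivial reason: if $n=1$, $\alpha=0$ and $\eps=1/2$ then the unrounded bound is $\log2$, which is less than one scan. The dependence on the weights is more substantial.

\begin{observation}\label{obs:shift}
For every $n\geq2$ there is an ergodic systematic scan on $n$ weighted sites, with two spins and blocks of size two, for which $\alpha=1/2$ and $\Mix(\scan,1/4)=n$.
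\end{observation}

\begin{proof}
We adapt the copying rule from the cycle example in Section~5 of~\cite{P}. Let $\pi$ be uniform on $\{1,2\}^n$ and let $\Theta_k=\{k,k+1\}$ for $1\leq k<n$. To update $\Theta_k$, copy the spin at $k+1$ to $k$ and then give $k+1$ a fresh uniform spin. This preserves $\pi$. Couple two updates by using the same fresh spin. The only non-zero influence on a site of $\Theta_k$ is then $\rho^k_{k+1,k}=1$, so the weights $w_i=2^{n-i}$ give $\alpha=1/2$.

One scan takes $(x_1,\dots,x_n)$ to $(x_2,\dots,x_n,U)$, where $U$ is a fresh uniform spin. After $t<n$ scans the spin at site $1$ is certainly $x_{t+1}$, so the distance from $\pi$ is at least $1/2$. After $n$ scans the law is exactly $\pi$.
\end{proof}

The bound printed in~\cite{P} would give $n\leq2\log(4n)$ here, which fails for $n\geq7$. On the other hand $W=2^n-1$, so $W\alpha^t\leq1/4$ at $t=n+2$. The distance estimate in Theorem~\ref{thm:main} is thus within two scans of the truth for this system.

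The lemmas in Section~2 of~\cite{P} are not affected, since the weights are lost only in the final conversion to total variation distance. We claim no priority for the factor $W$, which appears for single site dynamics in~\cite[Lemma~14(vi)]{DGJ2}. We also recall that Pedersen's thesis~\cite{Pthesis} includes the ratio of the largest weight to the smallest in the bound, although we have not been able to check its text.

The correction does bear on the application to trees in~\cite[Theorem~4]{P}, which gives a site at depth $d$ the weight $\xi^d$ for a constant $\xi<1$. On a tree of height $H$ we have $W\leq n\xi^{-H}$, so the influence bounds computed there yield mixing in $O(H+\log(n\eps^{-1}))$ scans. This is the stated $O(\log(n\eps^{-1}))$ when $H=O(\log n)$. We neither prove nor disprove the stated bound for taller trees.

\end{document}
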